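# The probe complexity of Max Cut for random graphs with a planted partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random graphs with a planted partition into a bounded number $k$ of classes of linear size. Edges have probability $p$ within classes and $r>p$ between classes, where $p/r$ and $1-r$ are bounded away from zero. When the signal exceeds the recovery threshold by any constant factor, we determine asymptotically how many entries of the adjacency matrix must be read to recover the partition, and give an algorithm whose running time is proportional to this number. Given adjacency lists instead, it takes linear time near the threshold and sublinear time far above it. For classes of nearly equal size, a variant finds an exact maximum $k$-cut within the same bounds, provided the signal exceeds half the recovery threshold by a constant factor. If $r-p=o(r)$, its number of probes is asymptotic to $r(1-r)n\log n/(r-p)^2$, and this too is optimal.

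## 1 Introduction

Although Max $k$-Cut is NP-hard, it can be easy for random graphs in which a large cut has been planted. In the standard model, $n$ vertices are divided into classes $V_1,\dots,V_k$, and pairs are joined independently, with probability $p$ inside a class and $r>p$ between classes. One may ask either for the planted partition or for a maximum $k$-cut. We study how much of the graph must be read, and how much time is needed, for each task.

Bollobás and Scott [5], following Condon and Karp [9], gave a fast algorithm for classes of unknown sizes at least $cn$. Under mild conditions on $p$ and $c$, it recovers the partition of a graph with $m$ edges in time $O(km+n)$, provided $r-p\ge 40000c^{-3}\sqrt{p\log n/n}$.

The threshold for recovery has since been located. It lies at $J=\log n$, where $J$ is a measure of the signal defined in Section 2. See Abbe, Bandeira and Hall [1] and Mossel, Neeman and Sly [15] for two equal classes, and Abbe and Sandon [2] for general proportions and logarithmic degrees. The algorithms of [2, 15, 19] reach the threshold in slightly superlinear time. The best such bound we know, due to Wang, Zhou and So [17], is $O(n\log^2n/\log\log n)$, for two equal classes and $m=\Theta(n\log n)$.

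Algorithms that *probe* individual pairs have been studied as clustering with a faulty oracle, mostly with $p+r=1$. There the order of magnitude of the number of probes is known for fixed $k$: see Mazumdar and Saha [14], Larsen, Mitzenmacher and Tsourakakis [12], Peng and Zhang [16], and Xia and Huang [18]. Closest to our recovery result is work of Yun and Proutiere [20], who found the optimal error rate when a pair may be sampled repeatedly with independent outcomes. The linear program below is essentially theirs, with the added constraint that each pair has only one answer.

Below the threshold the planted partition need not be optimal. For the related Min Bisection problem, Coja-Oghlan [7] found an optimal solution in polynomial time when the gap is at least $C\sqrt{\rho\log(n\rho)/n}$, where $\rho$ is the larger edge probability and $C$ is a large constant (see also [8]). His algorithm reads the whole graph. For sparse graphs his range is wider than ours.

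In this paper we fix $c$, and assume that $p/r$ and $1-r$ are bounded away from zero. We prove the following, where $Q$ is the value of an explicit linear program.

- If $J\ge(1+\epsilon)\log n$, the planted partition can be recovered with $(1+\epsilon)Q$ probes in time $O(Q)$. From adjacency lists it can be recovered in time $O(m\log n/J)$. The algorithm is not told $p$, $r$, $k$ or the class sizes.
- If the classes are nearly equal, an exact maximum $k$-cut can be found within the same bounds as soon as $J\ge(1/2+\epsilon)\log n$.
- When the classes are assigned at random, $(1-\epsilon)Q$ probes do not suffice for the first task. They do not suffice for the second if $r-p=o(r)$.

For example, take two random classes, $p=1/2$ and $r=1/2+a\sqrt{\log n/n}$. The recovery threshold is $a=\sqrt2$. For every $a>1$, finding a maximum cut requires reading asymptotically a proportion $1/(2a^2)$ of the pairs, and this proportion is enough. So less than half of the graph determines its maximum cut with high probability, and the cost changes smoothly across the recovery threshold. We know of no earlier result of this kind for exact Max Cut.

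The theorem of [5] retains some advantages. It lets $c$ tend slowly to zero, allows $p=o(r)$ and $r\to1$, and has failure probability $O(n^{-4})$, while ours is only $o(1)$. We do not address the conjecture in [5] about adversaries.

Our plan is to guess a partition cheaply and then test each vertex. This goes back to Chernoff's sequential experiments [6], and related plans appear in [4, 18, 20]. Fixing most vertices and solving small components exhaustively follows Alon and Kahale [3] and Coja-Oghlan [7], and our forcing rule is a form of dead-end elimination [10]. The link between the two tasks is that a test of a vertex's class also predicts that its *unread* pairs will not overturn the decision.

Section 2 gives the algorithms and theorems, Section 3 collects some lemmas, and Sections 4, 5 and 6 contain the proofs. Rounding to integers is suppressed. Arithmetic, elementary functions and standard random variables have unit cost. We write whp for "with probability $1-o(1)$".

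## 2 The algorithms

Fix $c>0$ and $0<\epsilon<1/10$; implicit constants may depend on both. Let $\sigma$ be the planted colouring of $V=V(G)$ and put $n_a=|V_a|$. We assume throughout that $k\ge2$ and
$$n_a\ge cn\ \text{ for all } a,\qquad \epsilon r\le p<r\le1-\epsilon. \tag{1}$$
Write $L=\log n$, $\Delta=r-p$, $d=nr$ and $I=\Delta^2/r$. The partition is *balanced* if $|n_a-n/k|\le\sqrt n\,L^{1/4}$ for all $a$.

Let $\phi(t)=-\log\big(p^{1-t}r^t+(1-p)^{1-t}(1-r)^t\big)$, and define
$$J=\min_{a\ne b}\ \max_{0\le t\le1}\big(n_a\phi(t)+n_b\phi(1-t)\big).$$
Let $D=p\log\frac pr+(1-p)\log\frac{1-p}{1-r}$, and let $D'$ be the same expression with $p$ and $r$ exchanged. Define $Q(t)$ to be the minimum of $\frac12\sum_{a,b}n_an_bf_{ab}$ over symmetric matrices $f$ with entries in $[0,1]$ such that
$$n_af_{aa}D+n_bf_{ab}D'\ge t\qquad\text{for all }a\ne b. \tag{2}$$
We put $Q=Q(L)$. Here $f_{ab}$ is the proportion of pairs to be probed between $V_a$ and $V_b$. The left side of (2) is the expected evidence that a vertex of $V_a$ does not belong to $V_b$.

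To measure evidence, let $A$ be the adjacency matrix, and put $\lambda(1)=\log(r/p)$ and $\lambda(0)=\log((1-r)/(1-p))$. For $v\notin W$ define
$$s_a(v,W)=\sum_{u\in W\cap V_a}\lambda(A_{uv}),\qquad Z_{ab}(v,W)=s_b(v,W)-s_a(v,W).$$
Thus $Z_{ab}(v,W)$ is the log-likelihood ratio of $v\in V_a$ against $v\in V_b$. We omit $W$ when $W=V\setminus\{v\}$. A hat means that a quantity is computed from a provisional colouring $y$ and estimates $\hat p,\hat r$, in place of $\sigma,p,r$. An algorithm that meets an undefined quantity reports failure.

The first algorithm supplies these estimates. It doubles a sample until a partition becomes visible, and then extends that partition roughly to all vertices.

**Algorithm A (Guess).**

*Input: A graph $G$ and the constants $c,\epsilon$.*
*Output: A colouring $y$ and estimates $\hat p,\hat r$.*

**Step 0.** Put $M=L^{1/6}$. Order $V$ at random, and give each vertex an independent uniform tag in $[M]$. Let $\Pi$ be the set of pairs whose vertices have the same tag or are both among the first $n/M$.

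**Step 1.** For $N=L^{1/3},2L^{1/3},4L^{1/3},\dots$, up to $n/M$, read $G[T]$, where $T$ consists of the first $N$ vertices, and do the following.

(a) Let $\bar d$ be the average degree of $G[T]$. Delete the edges at vertices of degree greater than $16\bar d/\epsilon$, and let $B$ be the resulting adjacency matrix. Put $q=\lfloor1/c\rfloor$, and take a standard Gaussian $N\times q$ matrix $Y$. Let the columns of $H$ be an orthonormal basis for the column space of $B^{5\log_2N}Y$. Represent each vertex of $T$ by its column in $H^{\mathsf T}B$.

(b) Put $\rho^2=L^{1/6}\bar d/N$. Sample $\log N$ of these points, and keep those with at least $cN/2$ points within distance $2\rho$. Among them choose a maximal set of centres at mutual distances greater than $6\rho$. Let $y$ colour each vertex of $T$ by its nearest centre.

(c) Let $\hat p$ and $\hat r$ be the edge densities within and between the colour classes. Go to Step 2 if there are at least two classes, each has at least $cN/2$ vertices, and $\hat r-\hat p\ge\sqrt{L^{1/3}\hat r/N}>0$. Otherwise, or if there were no centres, try the next $N$.

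**Step 2.** Give each $v\notin T$ a colour $a$ minimizing $\hat s_a(v,W)$, where $W$ is the set of vertices in $T$ with the same tag as $v$.

Only pairs in $\Pi$ are used here. We call the other pairs *fresh*, and write $F_v$ for the set of vertices that form a fresh pair with $v$. In the next algorithm, $\delta$ is a sufficiently small positive constant depending on $c$ and $\epsilon$.

**Algorithm B (Recover).**

*Input: A graph $G$ and the constants $c,\epsilon$.*
*Output: A partition of $V$.*

**Step 0.** Run Algorithm A, and put $\theta=\min\{1,48L/(cn\hat I)\}$.

**Step 1.** Find an optimal $f$ for the program (2), with hatted coefficients and $t=(1+3\delta)L$. Probe each fresh pair $uv$ independently with probability $f_{y(u)y(v)}$. Let $W_v$ be the set of $u$ for which $uv$ is chosen.

**Step 2.** *Confirm* $v$ if $\hat Z_{y(v)b}(v,W_v)\ge(1+\delta)L$ for every $b\ne y(v)$. A confirmed vertex receives the final colour $y(v)$.

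**Step 3.** Choose a set $S$ by including each vertex independently with probability $\theta$. Give each unconfirmed $v$ a final colour $a$ minimizing $\hat s_a(v,S\cap F_v)$.

If the input consists of adjacency lists, in any order, we omit Steps 1 and 2, and read only the lists of vertices in $T$ and $S$.

**Theorem 1.** *Suppose that (1) holds and $J\ge(1+\epsilon)\log n$. Then whp Algorithm B finds the planted partition. Given the adjacency matrix, whp it makes at most $(1+\epsilon)Q$ probes and runs in time $O(Q)$. Given adjacency lists, whp it runs in time $O(m\log n/J)$.*

Below the recovery threshold some vertices are close to indifferent between two colours, and their optimal colours depend on each other. Given a partial colouring, let $\nu_a(v)$ count the neighbours of $v$ with colour $a$, and let $u(v)$ count its uncoloured neighbours. The colour $a$ is *forced* at $v$ if $\nu_b(v)-\nu_a(v)>u(v)$ for every $b\ne a$. Put $\eta=\epsilon/10$.

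**Algorithm C (Maxcut).**

*Input: A graph $G$ and the constants $c,\epsilon$.*
*Output: A partition of $V$.*

**Step 0.** Run Algorithm B up to the start of its Step 3. If $\theta<1$, complete Algorithm B and stop.

**Step 1.** For each unconfirmed $v$, read all pairs at $v$. Give $v$ the final colour $a$ if $\hat Z_{ab}(v,F_v)\ge\eta L/2$ for every $b\ne a$. If there is no such $a$, leave $v$ uncoloured.

**Step 2.** While some uncoloured vertex has a forced colour, give it that colour.

**Step 3.** For each component of the graph on the uncoloured vertices, try all colourings. Keep one that creates the fewest monochromatic edges, counting edges to coloured vertices.

**Theorem 2.** *Suppose that (1) holds, the partition is balanced, and $J\ge(1/2+\epsilon)\log n$. Then whp Algorithm C finds a maximum $k$-cut of $G$, within the bounds on probes and time stated in Theorem 1.*

For the lower bounds, each vertex is put in $V_a$ independently with probability $\pi_a$. In (1), $J$ and $Q$ we then take $n_a=\pi_an$.

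**Theorem 3.** *Suppose that (1) holds. Consider a randomized adaptive algorithm that may know $p,r,\pi$ and makes at most $(1-\epsilon)Q$ probes.*

*(i) If $J\ge(1+\epsilon)\log n$, it finds the planted partition with probability $o(1)$.*

*(ii) If $\pi$ is uniform, $\Delta=o(r)$ and $J\ge(1/2+\epsilon)\log n$, it finds a maximum $k$-cut with probability $o(1)$.*

*The same holds for an algorithm that has only sequential access to sorted adjacency lists and reads at most $pQ/4$ entries. Whp $pQ=\Theta(m\log n/J)$.*

**Corollary 4.** *Let $k$ be fixed and assign vertices to classes uniformly at random. Suppose that $r\le1-\epsilon$, $\Delta=o(r)$ and $\Delta^2\ge(2+\epsilon)kr(1-r)\log n/n$. Then the number of probes needed to find a maximum $k$-cut whp is*
$$(1+o(1))\,r(1-r)\,n\log n/\Delta^2 .$$

*Proof.* Taylor expansion shows that $D$, $D'$ and $4\phi(1/2)$ are all asymptotic to $\Delta^2/(2r(1-r))$. Hence
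$$nD/k=(2+o(1))J\ge(1+\epsilon/2-o(1))L .$$
So $f_{aa}=L/(n_aD)$, with the other entries zero, is feasible, and $Q\le nL/(2D)$. Conversely, multiply one constraint for each $a$ by $n_a$ and add. This gives $Q\ge nL/(2\max\{D,D'\})$. Now apply Theorems 2 and 3 with arbitrarily small $\epsilon$. □

## 3 Lemmas

We use the standard Chernoff bounds, including $\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t$ for a sum $X$ of independent indicators. Put $\kappa=\lambda(1)-\lambda(0)$, and let $\xi$ be a Bernoulli variable with parameter $p$ or $r$. The *weight* of a random variable $X$ is $|\mathbb EX|+\mathbb EX^2$.

**Lemma 5.** *Assume (1).*

*(i) We have $\kappa=\Theta(\Delta/r)$, $|\lambda(0)|=O(\Delta)$ and $D,D'=\Theta(I)$. Also $1-e^{-\phi(1/2)}\ge I/8$ and $cnI/4\le J=O(nI)$.*

*(ii) For $a\ne b$ we have $n_aD+n_bD'\ge J$. For a balanced partition, $J=(1+o(1))(2n/k)\phi(1/2)$ and $n_aD+n_bD'\ge(2-o(1))J$.*

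*(iii) The variable $\lambda(\xi)$ is bounded and has weight $O(I)$. If $\hat p-p$ and $\hat r-r$ are $o(\Delta)$, then $\hat D\sim D$, $\hat D'\sim D'$, and $\hat\lambda(\xi)-\lambda(\xi)$ has weight $o(I)$.*

*Proof.* The function $w(x)=1/(x(1-x))$ is $\Theta(1/r)$ on $[p,r]$, and
$$\kappa=\int_p^rw(x)\,dx,\qquad D=\int_p^r(x-p)w(x)\,dx,\qquad D'=\int_p^r(r-x)w(x)\,dx.$$
This gives the estimates for $\kappa,D,D'$, and shows that moving $p$ and $r$ by $o(\Delta)$ changes each by a factor $1+o(1)$. Part (iii) follows from $\lambda(\xi)=\kappa(\xi-p)-D$. The bound on $\lambda(0)$ follows from $r\le1-\epsilon$.

Next, $1-e^{-\phi(1/2)}\ge\frac12(\sqrt r-\sqrt p)^2\ge I/8$. The function $\phi$ is concave and vanishes at $0$ and $1$, with $\phi'(0)=D$ and $\phi'(1)=-D'$. Thus $\phi(t)\le tD$, $\phi(1-t)\le tD'$ and $\phi(t)+\phi(1-t)\le2\phi(1/2)$. The remaining assertions follow. □

Under the hypotheses of any of our theorems, we therefore have
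$$n_aD+n_bD'\ge(1+\epsilon)L\quad(a\ne b),\qquad d\ge nI=\Omega(L). \tag{3}$$
In particular, whp all degrees are $O(d)$ and $m=\Theta(nd)$. Then $mL/J=\Theta(dL/I)=\Omega(nL)$.

**Lemma 6.** *If (3) holds, then $Q=\Theta(nL/I)$, and $Q((1+x)L)=(1+O(|x|))Q$ for $|x|\le\epsilon/2$.*

*Proof.* For $t\le(1+\epsilon)L$, the constant matrix with entries $t/\min_{a\ne b}(n_aD+n_bD')$ is feasible. So $Q(t)=O(nt/I)$, and any one constraint gives $Q(t)=\Omega(nt/I)$. Finally, $Q(t)$ is convex, nonnegative and $O(Q)$ on $[0,(1+\epsilon)L]$, so its slopes on the stated range are $O(Q/L)$. □

**Lemma 7.** *For every $\zeta>0$ there is $\beta>0$ with the following property. If $X$ is a sum of independent variables that are bounded by a fixed constant and have total weight at most $\beta L$, then $\mathbb P(|X|>\zeta L)\le2n^{-5}$.*

*Proof.* For bounded $x$ we have $e^x\le1+x+O(x^2)$. So, with $t=6/\zeta$, we have $\mathbb Ee^{\pm tX}\le e^{C\beta L}$ for some $C=C(\zeta)$. Take $\beta=1/C$ and apply Markov's inequality. □

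We need two facts about likelihood ratios. Let $v\in V_a$. For fixed $W$ we have $\mathbb Ee^{-Z_{ab}(v,W)}=1$, so
$$\mathbb P\big(Z_{ab}(v,W)\le-z\big)\le e^{-z}. \tag{4}$$
This remains true if $W$ is built by adaptive probing, since $e^{-Z_{ab}}$ then evolves as a martingale. Also $\mathbb Ee^{-tZ_{ab}(v)}=\exp(-(n_a-1)\phi(t)-n_b\phi(1-t))$. Hence, writing $Z(v)=\min_{b\ne\sigma(v)}Z_{\sigma(v)b}(v)$, we have
$$\mathbb P\big(Z(v)\le z\big)=O(e^{z-J})\qquad(z\ge0). \tag{5}$$

The last lemma is a case of Theorem 2.1 of Le, Levina and Vershynin [13].

**Lemma 8.** *Let a random graph on $N$ vertices have independent edges with largest probability $r$, and let $\bar A$ be its expected adjacency matrix. With probability at least $1-1/N$ the following holds. If all edges at any set of at most $10/r$ vertices are deleted, leaving adjacency matrix $B$ and maximum degree $d'$, then $\|B-\bar A\|=O(\sqrt{Nr}+\sqrt{d'})$.*

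## 4 Proof of Theorem 1

We state four claims, deduce the theorem, and then prove the claims. They use only (1) and (3), except where indicated, so they will also be available in Section 5.

**Claim 1.** *Whp Algorithm A uses exactly $k$ colours, and after renaming them $y$ differs from $\sigma$ on $o(n)$ vertices. Moreover, $\hat p-p$ and $\hat r-r$ are $o(\Delta)$, and each vertex lies in $o(n)$ pairs of $\Pi$. The time taken is $o(Q)$ with the matrix and $o(mL/J)$ with lists.*

**Claim 2.** *Whp, uniformly in $v,a,b$, we have $\hat Z_{ab}(v,W)=Z_{ab}(v,W)+o(L)$ for $W=W_v$ and for $W=S\cap F_v$. If $nI=O(L)$, then whp also $Z_{ab}(v,F_v)=Z_{ab}(v)+o(L)$.*

**Claim 3.** *Whp Step 1 of Algorithm B makes at most $(1+\epsilon/2)Q$ probes, every confirmed vertex has $y(v)=\sigma(v)$, and only $o(n)$ vertices are unconfirmed.*

**Claim 4.** *Whp, if $J\ge(1+\epsilon)L$ or $\theta<1$, then for every $v$ the unique minimizer of $\hat s_a(v,S\cap F_v)$ is $\sigma(v)$.*

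*Proof of Theorem 1.* Correctness follows from Claims 3 and 4. Whp $|S|=O(L/I)$, so with the matrix Step 3 costs $o(n)\cdot O(L/I)=o(Q)$. The random choices of Step 1 can be generated in time $O(Q)$ by taking geometric jumps through the pairs of each colour type.

With lists, reading the neighbours of $S$ costs $O(dL/I)=O(mL/J)$, and gives the edge counts needed for all scores. The corresponding counts of pairs depend only on the tag of $v$ and on whether $v$ is among the first $n/M$ vertices. They can therefore be tabulated in time $O(n)$. □

*Proof of Claim 1.* Put $h=\sqrt{r/N}+1/N$. For each $N$, Chernoff's inequality gives the following with failure probability $e^{-\Omega(N)}$:

- every planted class has at least $0.9cN$ vertices in $T$;
- $e(T)=O(N^2r+N)$;
- for every colouring meeting the size conditions of (c), both densities are within $O(h)$ of their expectations.

For the last point, there are at most $(2/c)^N$ such colourings, and each density averages $\Omega(N^2)$ pairs. So whp these statements hold for all $N$ considered.

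Suppose the test in (c) is passed. Then $N\hat r\ge L^{1/3}$ and $\hat r\le r+O(h)$, so $Nr=\Omega(L^{1/3})$. Hence $h=O(\sqrt{r/N})=o(r)$ and $\hat r\ge\epsilon r/2$. It follows that
$$\Delta+O(\sqrt{r/N})\ge\hat r-\hat p=\Omega(L^{1/6}\sqrt{r/N}),$$
and so $NI=\Omega(L^{1/3})$.

Now consider the boundedly many $N$ with $\Omega(L^{1/3})\le NI\le4L^{1/3}$. By (3) they satisfy $N=O(nL^{-2/3})<n/M$. Since $Nr\ge NI\to\infty$, whp $\epsilon Nr/2\le\bar d\le2Nr$. The vertices trimmed in (a) then have degree greater than $8Nr$. The expected number of such vertices is at most $Ne^{-Nr}$, so whp there are at most $1/r$.

Let $P$ be the matrix on $T$ with entries $p$ within classes, including the diagonal, and $r$ elsewhere. It has rank at most $q$, and Lemma 8 gives $\|B-P\|=O(\sqrt{Nr})$. Thus the $(q+1)$-st largest absolute eigenvalue $\mu$ of $B$ is $O(\sqrt{Nr})$.

We next use the usual analysis of subspace iteration (see [11]). Let $E$ have as its columns $q$ leading orthonormal eigenvectors of $B$. Whp $\|Y\|\le N$ and $\|(E^{\mathsf T}Y)^{-1}\|\le N$. Suppose the $i$-th column of $E$ has eigenvalue $\mu_i$ with $|\mu_i|>2\mu$, and put $t=5\log_2N$. Then
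$$\mu_i^{-t}B^tY(E^{\mathsf T}Y)^{-1}e_i$$
lies in the column space of $H$ and is within $2^{-t}N^2=N^{-3}$ of that eigenvector. Hence $\|B-HH^{\mathsf T}B\|\le2\mu+1$.

So $HH^{\mathsf T}B-P$ has norm $O(\sqrt{Nr})$ and rank at most $2q$, and the squared lengths of its columns sum to $O(Nr)$. Call a vertex *good* if its column in this matrix has length at most $\rho$. As $\rho^2=\Theta(L^{1/6}r)$, all but $o(N)$ vertices are good. Distinct columns of $P$ are at squared distance at least $cN\Delta^2=\Omega(L^{1/3}r)$, so their distance exceeds $20\rho$.

Identify the points in (b) isometrically with the columns of $HH^{\mathsf T}B$. Whp every class has a good sampled vertex, and every such vertex is kept. Any kept point is within $2\rho$ of a good point, and so within $3\rho$ of a column of $P$. There is therefore exactly one centre for each class, and all good vertices are coloured correctly.

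Since $h=o(\Delta)$, it follows that $\hat p-p$ and $\hat r-r$ are $o(\Delta)$. In particular, the test is passed once $NI\ge2L^{1/3}$. Thus Step 1 ends with $NI=\Theta(L^{1/3})$ and a colouring of $T$ with $o(N)$ errors.

Step 1 uses neither the tags nor the pairs leaving $T$. So, for $v\in V_a\setminus T$, the variable $\hat Z_{ab}(v,W)$ in Step 2 has mean $\Omega(NI/M)=\Omega(L^{1/6})$ and variance $O(L^{1/6})$. By Chebyshev's inequality, $v$ is miscoloured with probability $o(1)$, and whp there are $o(n)$ errors. Whp each tag is used at most $2n/M$ times, which bounds the degrees in $\Pi$.

The linear algebra and clustering cost $O((N^2r+N)\log N)$, summed geometrically over the rounds. This is
$$O(L^{5/3}r/I^2)=O(L^{-1/3}\,dL/I).$$
Everything else costs $O(nN)=o(nL/I)$ with the matrix, and $O(Nd+n)=o(dL/I)$ with lists. □

In the remaining proofs we condition, unless we say otherwise, on the random choices of Algorithm A and on the pairs in $\Pi$, assuming the conclusions of Claim 1. The fresh pairs remain independent, with their original probabilities.

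By Lemma 5, the hatted coefficients of (2) are asymptotic to the true ones. So by Lemma 6, the solution $f$ in Step 1 has cost at most
$$(1+o(1))\,Q((1+4\delta)L)\le(1+\epsilon/3)Q .$$
In particular, each $f_{ab}$ is $O(L/(nI))$. The same bound holds for $\theta$.

*Proof of Claim 2.* For either choice of $W$, the difference $\hat Z_{ab}-Z_{ab}$ is a sum of independent bounded terms, one for each $u\in F_v$. Each $u$ belongs to $W$ with probability $O(L/(nI))$. By Lemma 5, its term has weight $o(L/n)$ if $y(u)=\sigma(u)$, and $O(L/n)$ otherwise. The total weight is $o(L)$, and Lemma 7 applies with any fixed $\zeta$.

For the last assertion, condition only on the set $\Pi$. Its pairs at $v$ contribute total weight $o(n)\cdot O(I)=o(L)$ to $Z_{ab}(v)$, and Lemma 7 applies again. □

*Proof of Claim 3.* The bound on probes follows from Chernoff's inequality. By (4), whp $Z_{\sigma(v)b}(v,W_v)>-(1+\delta/2)L$ for all $v$ and $b$. Together with Claim 2, this shows that no vertex is confirmed with a wrong colour.

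Now suppose $y(v)=\sigma(v)=a$. The errors in $y$ and the pairs in $\Pi$ affect the mean of $Z_{ab}(v,W_v)$ by $o(L)$. So by (2) the mean is at least $(1+3\delta-o(1))L$, while the variance is $O(L)$. Hence $Z_{ab}(v,W_v)\ge(1+2\delta)L$ except with probability $O(1/L)$. Markov's inequality and Claim 2 show that only $o(n)$ vertices are unconfirmed. □

*Proof of Claim 4.* If $\theta=1$, then $nI=O(L)$ and $S\cap F_v=F_v$. When $J\ge(1+\epsilon)L$, (5) shows, without conditioning, that whp $Z(v)\ge\epsilon L/2$ for every $v$. Now use Claim 2.

If $\theta<1$, then $\theta nI\ge24L/c$. For $v\in V_a$ and $b\ne a$, at least $cn$ vertices of $F_v$ lie in $V_a\cup V_b$. So Lemma 5 gives
$$\mathbb Ee^{-Z_{ab}(v,S\cap F_v)/2}\le(1-\theta I/8)^{cn}\le n^{-3}.$$
Whp all these ratios are therefore at least $L$, and Claim 2 finishes the proof. □

## 5 Proof of Theorem 2

Assume the hypotheses of Theorem 2, and let $d_a(v)$ be the number of neighbours of $v$ in $V_a$. Since $\lambda(\xi)=\kappa\xi+\lambda(0)$, balance gives
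$$Z_{ab}(v)=\kappa\big(d_b(v)-d_a(v)\big)+O(\Delta\sqrt nL^{1/4}). \tag{6}$$
The error term is $o(nI)$, by (3).

We again use four claims. They concern only $G$ and $\sigma$, and there is no conditioning on the algorithm.

**Claim 5.** *Whp every maximum $k$-cut, with its colours suitably renamed, differs from $\sigma$ on at most $ne^{-(1-\epsilon/4)J}\le\sqrt n$ vertices.*

We always rename colours in this way. For the next three claims suppose also that $nI=O(L)$, so that $\kappa=\Theta(\sqrt{L/d})$. Put $U_j=\{v:Z(v)<j\eta L\}$.

**Claim 6.** *Whp $|U_3|\le n^{1/2-5\eta}$, every vertex has at most $d^{1/2-\eta}$ neighbours in $U_3$, and every set of $s\le\sqrt n$ vertices spans at most $s(4sr+d^{\eta/2})$ edges.*

**Claim 7.** *Fix $\zeta>0$. Whp, whenever $Z_{ab}(v)\ge\zeta L$ for all $b\ne a$, every maximum $k$-cut gives $v$ the colour $a$.*

**Claim 8.** *Whp there is a set $U\supseteq U_1$ with the following property. Start from $\sigma$ restricted to $V\setminus U$, and in successive rounds give each uncoloured vertex its forced colour, if it has one. Then the components $C$ of the final uncoloured graph satisfy $\sum_Ck^{|C|}|C|^2\le n$.*

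*Proof of Theorem 2.* If $\theta<1$, then $J\ge cnI/4\ge2L$. Claim 5 shows that the planted partition is the maximum $k$-cut, and Theorem 1 applies. So suppose $\theta=1$. Then $nI=\Theta(L)$ and $Q=\Theta(n^2)$.

By (4), whp every $v$ and $b$ satisfy
$$Z_{\sigma(v)b}(v,F_v\setminus W_v)>-(1+\delta/2)L .$$
A confirmed vertex has $y(v)=\sigma(v)$, and $Z_{\sigma(v)b}(v,W_v)\ge(1+\delta-o(1))L$ for all $b\ne\sigma(v)$. Adding these inequalities and using Claim 2 gives $Z(v)\ge\delta L/3$.

Also by Claim 2, a vertex given colour $a$ in Step 1 of Algorithm C has $Z_{ab}(v)\ge\eta L/3$ for all $b\ne a$. Moreover, after that step every vertex outside $U_1$ has its planted colour. Thus, by Claim 7, every maximum $k$-cut extends the partial colouring obtained in Step 1.

A maximum cut that extends a partial colouring must use every forced colour, since otherwise recolouring one vertex would improve it. So every maximum cut extends the colouring $z$ obtained in Step 2. Step 3 finds a best extension of $z$, which is therefore a maximum $k$-cut.

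It remains to bound the cost. Colouring further vertices never decreases $\nu_b(v)-\nu_a(v)-u(v)$, so a forced colour stays forced. By induction on the rounds, $z$ extends every stage of the process in Claim 8. Indeed, a vertex forced there cannot be left uncoloured by Step 2, and both of its colours agree with any maximum cut. The components in Step 3 are therefore contained in those of Claim 8, and searching them takes time $O(n)$.

By Claim 3, Step 1 makes $o(n^2)=o(Q)$ probes, and no later step needs a probe. Maintaining the counts $\nu_a$ and $u$ takes time $O(m)$. The total time is thus $O(Q)$ with the matrix and $O(m)=O(mL/J)$ with lists. □

*Proof of Claim 5.* We use a union bound of the kind found in Zhang and Zhou [21]. Let $x$ be a $k$-colouring that differs from $\sigma$ on $s\ge1$ vertices, with $s$ minimal under renaming. Let $N_1$ count the pairs that are monochromatic under $x$ but not $\sigma$, and let $N_2$ count those for which the reverse holds. If $x$ has class sizes $n'_a$, then
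$$N_1-N_2=\tfrac12\sum_a(n_a'^2-n_a^2)\ge\sum_a(n'_a-n_a)(n_a-n/k)\ge-2s\sqrt nL^{1/4}.$$

Let $X$ be the number of monochromatic edges under $x$, minus the number under $\sigma$. Then $\kappa X$ is the sum of $\lambda(A_{uv})$ over the first kind of pair, minus the sum over the second kind, plus $|\lambda(0)|(N_1-N_2)$. The last term is at least $-o(sJ)$. Hence
$$\mathbb P(X\le0)\le\mathbb Ee^{-\kappa X/2}\le\exp\big(-(N_1+N_2)\phi(1/2)+o(sJ)\big). \tag{7}$$

Put $\gamma=\epsilon/(10k)$, and first suppose $s\le\gamma n$. Pair each miscoloured vertex with the correctly coloured vertices of its new class, and with those of its old class. This gives $N_1,N_2\ge s(n/k-\gamma n-o(n))$, so (7) is at most $e^{-(1-\epsilon/8)sJ}$. There are at most $(ekn/s)^s$ choices of $x$. The values $s\ge ne^{-(1-\epsilon/4)J}$ therefore contribute at most
$$\sum_{s\ge1}\big(eke^{-\epsilon J/8}\big)^s=o(1).$$

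Now suppose $s>\gamma n$. Let $t_j$ count the vertices of $x$-colour $j$ outside the planted class that is most common in that colour. If $\sum t_j\le\gamma n$, then every planted class is most common in some colour, and renaming gives $s\le\gamma n$, a contradiction. Thus $N_1\ge\frac12\sum t_j^2\ge\gamma^2n^2/(2k)$. Now (7) is $e^{-\Omega(nL)}$, and there are only $k^n$ colourings. □

*Proof of Claim 6.* By (5), $\mathbb E|U_4|=O(n^{1/2-6\eta})$, so whp $|U_4|\le n^{1/2-5\eta}$.

Fix $v$. Define a set $U'\subseteq V\setminus\{v\}$ in the same way as $U_{7/2}$, but omitting all pairs at $v$ from the scores. As $\lambda$ is bounded, $U_3\setminus\{v\}\subseteq U'\subseteq U_4$. The set $U'$ is independent of the pairs at $v$. Put $t=d^{1/2-\eta}$, and note that $r\sqrt n\le\sqrt d$. If $|U'|\le n^{1/2-5\eta}$, the probability that $v$ has at least $t$ neighbours in $U'$ is at most
$$(ern^{1/2-5\eta}/t)^t\le n^{-3\eta t}.$$
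Since $t\to\infty$, we may sum over $v$.

For the last assertion put $t=s(4sr+d^{\eta/2})$. A given set of $s$ vertices spans at least $t$ edges with probability at most $(es^2r/(2t))^t$. The base is at most $1/2$, and also at most $2d/\sqrt n$. Use the first bound when $d\ge n^{1/4}$ and the second otherwise. In both cases the probability is at most $n^{-3s}$, and there are at most $n^s$ sets. □

*Proof of Claim 7.* Let $x$ be a maximum cut, and let $R$ be the set of vertices outside $U_3$ at which $x\ne\sigma$. By Claim 5, $|R|\le\sqrt n$. If $R$ is nonempty, Claim 6 provides $v\in R$ with at most $10\sqrt d$ neighbours in $R$ and at most $\sqrt d$ in $U_3$. By (6), $v$ has $\Omega(\sqrt{dL})$ fewer neighbours in its planted class than in any other. Recolouring $v$ with $\sigma(v)$ would therefore improve $x$. So $R$ is empty.

It follows that $x$ and $\sigma$ differ on at most $\sqrt d$ neighbours of any vertex. If $Z_{ab}(v)\ge\zeta L$ for all $b\ne a$, then (6) shows that $a$ is the unique best colour for $v$ against $x$. Hence $x(v)=a$. □

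*Proof of Claim 8.* We hold back some randomness. For a small constant $\beta'$, split $V$ into $1/\beta'$ fixed groups, each containing a proportion $\beta'$ of every class. Call a pair *reserved* if it lies inside a group. Define $U$ in the same way as $U_2$, but omitting reserved pairs from the scores. These pairs contribute weight $O(\beta'L)$ to each score. So, by Lemma 7, we can choose $\beta'$ such that whp $U_1\subseteq U\subseteq U_3$.

Reveal the unreserved pairs, which determine $U$. Then reveal all remaining pairs except the reserved pairs between $U$ and $V\setminus U$. Whp $|U|$ and $G[U]$ satisfy the bounds of Claim 6, and we condition on such an outcome.

The initial counts $\nu_j(v)$, for $v\in U$ and $j\in[k]$, are now independent. Each is a constant plus a binomial variable with variance $\Omega(d)$, so it takes any given value with probability $O(d^{-1/2})$.

Fix a connected set $C\subseteq U$ of size $s$. Run the rounds of forcing with the modification that vertices of $C$ are never coloured. This run does not depend on the initial counts at vertices of $C$, so we may condition on it.

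If $C$ is a final component of the true process, then the two runs coincide. Each $v\in C$ then has exactly $\deg_C(v)$ uncoloured neighbours and no forced colour. So its two smallest final counts differ by at most $\deg_C(v)$. Each final count is the initial count plus an amount fixed by the modified run. Hence, by independence, the AM–GM inequality and Claim 6,
$$\mathbb P(C\text{ is a final component})\le\prod_{v\in C}O\!\left(\frac{1+\deg_C(v)}{\sqrt d}\right)\le\left(\frac{O(sr+d^{\eta/2})}{\sqrt d}\right)^{s}.$$

If $sr\le d^{\eta/2}$, we use the standard bound $|U|(ed^{1/2-\eta})^s$ on the number of connected sets of size $s$. The expected number of final components of that size is then at most $|U|\,(O(d^{-\eta/2}))^s$.

If $sr>d^{\eta/2}$, we use the bound $(e|U|/s)^s$ instead. The expected number is then at most
$$\big(O(|U|r/\sqrt d)\big)^s=\big(O(n^{-5\eta})\big)^s.$$
As $d\to\infty$, the expectation of $\sum_Ck^{|C|}|C|^2$ is $O(\sqrt n)$. Markov's inequality completes the proof. □

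## 6 Proof of Theorem 3

We may assume that the algorithm is deterministic and never repeats a probe. Whp $|V_a|$ is within $\sqrt nL^{1/4}$ of $n_a$ for all $a$. In (ii), Claim 5 and (6) are therefore available, with $\epsilon/2$ in place of $\epsilon$. Let $\delta$ be a sufficiently small positive constant.

Let $W_v$ now denote the set of all $u$ such that $uv$ is probed. For $v\in V_a$ and $b\ne a$ put
$$\mu_b(v)=|W_v\cap V_a|D+|W_v\cap V_b|D'.$$
Say that $v$ is *vulnerable to $b$* if
$$\mu_b(v)\le L,\qquad Z_{ab}(v,W_v)\le(1-\delta)L,\qquad Z_{aj}(v,W_v)\ge-\delta L/2\ \text{ for all } j.$$

**Claim 9.** *Whp $\Omega(n)$ vertices are vulnerable to some colour.*

*Proof of Theorem 3.* For a vertex $v$, form $(\sigma',G')$ by redrawing the colour of $v$ and the unprobed pairs at $v$. We draw them from their conditional distribution given the answers, the other colours and all pairs not at $v$. Then $(\sigma',G')$ has the same distribution as $(\sigma,G)$, and the algorithm gives the same output $x$ on both graphs.

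If $v\in V_a$, the new colour is $j$ with probability proportional to $\pi_je^{-Z_{aj}(v,W_v)}$. So if $v$ is vulnerable to $b$, the new colour is $b$ with probability at least $cn^{\delta/2-1}$. Given the new colour, the unprobed pairs at $v$ are independent with the usual probabilities.

For (i), let $\mathcal E_v$ be the event that all planted classes have at least three vertices, and that the output is the planted partition with $v$ alone moved to another class. These events are disjoint. Suppose the algorithm succeeds on $(\sigma,G)$, the class sizes are typical, and $v$ is vulnerable. Then $\mathcal E_v$ holds for $(\sigma',G')$ with probability at least $cn^{\delta/2-1}$. Summing over $v$ and using Claim 9, we get
$$1\ge\sum_v\mathbb P(\mathcal E_v)\ge cn^{\delta/2-1}\cdot\Omega(n)\cdot\big(\mathbb P(\text{success})-o(1)\big). \tag{8}$$
So the probability of success is $o(1)$.

For (ii), let the *gain* of a vertex be the largest improvement to $x$ obtainable by recolouring it. Let $\mathcal E_v$ be the event that $v$ has gain at least $2$ and every other vertex has gain at most $1$. These events are again disjoint.

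Suppose $x$ is a maximum cut of $G$. Then every vertex other than $v$ has gain at most $1$ in $G'$, since at most one of its pairs has changed. Outside an event of probability $o(1)$, the set $R$ on which $x$ differs from $\sigma$ has size at most $\sqrt n$, and all degrees are $O(d)$. Then only $o(n)$ vertices lie in $R$ or have more than $\sqrt dL^{1/4}$ neighbours in $R$. Discard these vertices. Let $v\in V_a$ be a remaining vertex that is vulnerable to $b$, and condition on $\sigma'(v)=b$.

Since $\Delta=o(r)$, we have $D'\sim D$ and $nD/k=(2+o(1))J\ge(1+\epsilon)L$. In $G'$, the probed pairs contribute at most $L$ to $Z_{ab}(v)$. The unprobed pairs contribute a sum with variance $O(nI)$ and mean
$$-(1+o(1))\big(2nD/k-\mu_b(v)\big)\le-(1+o(1))(2nD/k-L).$$
Thus, with probability $1-o(1)$, we have $Z_{ab}(v)\le-\Omega(nI)$ in $G'$. By (6), this gives
$$d_a(v)-d_b(v)=\Omega(n\Delta)=\Omega(\sqrt{dL}).$$
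The expected number of redrawn edges from $v$ to $R$ is at most $r\sqrt n\le\sqrt d$. So with probability $1-o(1)$, $v$ has $o(\sqrt{dL})$ neighbours in $R$ in $G'$, and moving $v$ from $a$ to $b$ gains at least $2$. Hence (8) holds with $c/2$ in place of $c$, and (ii) follows.

Finally, an algorithm that reads sorted lists can be simulated by probes. To supply the next entry of a list, probe successive pairs until an edge or the end of the row is reached. Each new probe finds an edge with conditional probability at least $p$, so whp the first $Q/2$ probes would find more than $pQ/4$ edges. Each edge found is an entry read. The simulation therefore ends whp within $Q/2$ probes, and we may stop it there and apply (i) or (ii). By Lemma 6, $pQ=\Theta(dL/I)=\Theta(mL/J)$. □

*Proof of Claim 9.* Suppose that fewer than $\delta cn/2$ vertices have $\mu_b(v)\le(1-2\delta)L$ for some $b$. Put
$$f_{ab}=\frac{1}{|V_a||V_b|}\sum_{v\in V_a}|W_v\cap V_b|.$$
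This matrix is symmetric, with entries in $[0,1]$. Averaging $\mu_b(v)$ over $v\in V_a$ shows that it satisfies (2) with $t=(1-4\delta)L$. The number of probes is then at least $(1-o(1))Q((1-4\delta)L)$. By Lemma 6 this exceeds $(1-\epsilon)Q$, a contradiction. So $\Omega(n)$ vertices have $\mu_b(v)\le(1-2\delta)L$ for some $b$.

Condition on $\sigma$, and fix $v\in V_a$ and $b\ne a$. As the probes are made, $Z_{ab}(v,W_v)-\mu_b(v)$ evolves as a martingale. Each probe that affects it adds $O(I)$ to its variance and $\Omega(I)$ to $\mu_b(v)$. Stop it when $\mu_b(v)$ first exceeds $L$; its variance is then $O(L)$. Hence the probability that, at the end, both $\mu_b(v)\le L$ and $Z_{ab}(v,W_v)>\mu_b(v)+\delta L$ is $O(1/L)$.

By (4), the probability that some $Z_{aj}(v,W_v)$ is less than $-\delta L/2$ is at most $kn^{-\delta/2}$. So whp only $o(n)$ vertices are exceptional in either way, and $\Omega(n)$ vulnerable vertices remain. □
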